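# Almost Sure $\mathcal O(\sqrt T)$ Regret for Certainty Equivalence Control of Markov Jump Systems without a Stabilizing Controller

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies adaptive control of an unknown Markov jump linear system (MJLS) whose state and mode are observed. Following Sayedana, Afshari, Caines and Mahajan, we measure regret along each realization of the noise, after averaging over the switching sequence. Their bound is $\mathcal O(\sqrt T\log T)$. It needs a stabilizing controller and holds on the sample paths where every learned gain is stabilizing. We give a certainty equivalence algorithm whose regret is $\mathcal O(\sqrt T)$ with probability one, for every stabilizable system with at least two modes. It needs no stabilizing controller, no bound on the parameters, and no noise moment beyond the second. The rate is optimal: under Gaussian noise, for every policy and almost every system, regret $o(\sqrt T)$ has probability zero. The last logarithmic factor is removed by reversing the sign of the probing signal whenever a designated mode transition occurs.

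## I. Introduction

An adaptive controller has to learn a system while regulating it, and regret measures the cost of doing so. For the linear quadratic regulator (LQR), worst-case expected regret is at least of order $\sqrt T$ [8], [9], and this order is attained in probability [7]. The known almost sure bounds are larger. A bound of $\mathcal O(\sqrt T\log T)$ is obtained in [5], provided that the closed loop stays stable. A bound of $\mathcal O(\sqrt T\log^5T)$ is obtained in [6] for Gaussian noise, using a known stabilizing gain as a fallback.

Markov jump systems describe plants whose dynamics change abruptly, for example through faults or packet losses. They are harder to learn than time-invariant systems, because even under the optimal controller the state can grow exponentially along some switching sequences.

The sensitivity of certainty equivalence control for MJLS is analyzed in [4]. In [3], regret of order $\sqrt T$, up to logarithmic factors, is proved with high probability for Gaussian noise. That algorithm starts from a stabilizing controller and also learns the transition matrix. The closest work is [1], whose model and regret criterion we adopt. Using the switched least squares method of [2], it obtains regret $\mathcal O(\sqrt T\log T)$ [1, Theorem 4]. That theorem assumes known stabilizing gains. It applies on a set $\mathcal A_0$ of noise paths on which all learned gains are stabilizing for almost every switching sequence, and $\mathcal A_0$ is assumed to have positive probability.

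### A. Contributions

- We prove an almost sure regret bound of $\mathcal O(\sqrt T)$, with a deterministic constant. Compared with [1], this removes the factor $\log T$, the restriction to $\mathcal A_0$, and the initial stabilizing controller.
- We prove a matching lower bound for every policy and Lebesgue-almost every stabilizable system.
- We show that coupling the probing signal to the modes is essential to our algorithm. Without the coupling, its regret under Gaussian noise is of order $\sqrt T\log\log T$ infinitely often.

To stabilize the system we step through a list of candidates until one passes a test. This idea is due to Mårtensson [10] and Fu and Barmish [11]. See [12], [13] for recent finite-time results on supervisory control. What we add is a test on single transitions that controls a moment of order above two over all switching sequences.

### B. Organization

Sec. II collects facts about MJLS, and Sec. III defines regret. Sec. IV decomposes the regret of an arbitrary policy. Sec. V describes the algorithm, Sec. VI states the main results, and Sec. VII concludes. The proofs are in the appendices.

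### C. Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm is $|\cdot|_F$, and $|x|_P=(x^\top Px)^{1/2}$. For a tuple $X=(X_s)_{s\in\mathcal S}$ indexed by the modes, $|X|=\max_s|X_s|$ and $\bar X_s=\sum_{s_+}H_{ss_+}X_{s_+}$, where $H$ is the transition matrix. The letters $C$ and $c$ denote positive deterministic constants. They depend on the problem data and may change from line to line.

## II. Background on Markov Jump Linear Systems

### A. Mean square stability

Let $\{s_t\}_{t\ge1}$ be an irreducible and aperiodic Markov chain on $\mathcal S=\{1,\dots,d\}$, with transition matrix $H$ and stationary distribution $\rho$. A tuple $F$ is *mean square stable* (MSS) if $\mathbb E|x_t|^2\to0$ for the system $x_{t+1}=F_{s_t}x_t$, from every initial condition. Let $\Phi_F(X)_s=F_s^\top\bar X_sF_s$.

**Proposition 1** ([14, Theorem 3.9]). *The following are equivalent:*

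1. *$F$ is MSS.*
2. *The spectral radius of $\Phi_F$ is less than one.*
3. *There are $X_s\succ0$ with $X_s\succ\Phi_F(X)_s$ for all $s$.*

### B. Optimal control

Consider the system

$$x_{t+1}=A_{s_t}x_t+B_{s_t}u_t+w_t,\qquad t\ge1,\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and a fixed initial state $(x_1,s_1)$. The per-step cost is $c(x,s,u)=x^\top Q_sx+u^\top R_su$, where $Q_s,R_s\succ0$. After scaling the cost, we may assume that $Q_s\succeq I$.

Write $\theta=([A_s,B_s])_{s\in\mathcal S}$. Let $\Theta$ be the set of *stabilizable* parameters, namely those for which $(A_s-B_sK_s)_s$ is MSS for some gains $K$.

**Assumption 1.** *The parameter $\theta$ lies in $\Theta$. The noise is i.i.d. and independent of the modes, with $\mathbb E[w_t]=0$ and $\mathbb E[w_tw_t^\top]=\sigma_w^2I$, $\sigma_w>0$.*

Detectability is automatic because $Q_s\succ0$.

**Proposition 2** ([14, Ch. 4 and App. A]). *For $\theta\in\Theta$, the coupled Riccati equations*

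$$P_s=Q_s+L_s^\top R_sL_s+F_s^\top\bar P_sF_s,\qquad R_sL_s=B_s^\top\bar P_sF_s,\qquad F_s=A_s-B_sL_s\tag{2}$$

*have exactly one solution with $F$ MSS. It satisfies $P_s\succeq Q_s$, and $u_t=-L_{s_t}x_t$ minimizes the expected average cost.*

For a model $\vartheta\in\Theta$ we denote this solution by $P^\vartheta,L^\vartheta,F^\vartheta$. The superscript is omitted for the true parameter. Put $\kappa(\vartheta)=\max\{|P^\vartheta|,|L^\vartheta|\}\ge1$. By (2) and $Q_s\succeq I$,

$$|F^\vartheta_sx|_{\bar P^\vartheta_s}\le\Big(1-\frac1{2\kappa(\vartheta)}\Big)|x|_{P^\vartheta_s}.\tag{3}$$

For a tuple $\Gamma$ of $n\times m$ matrices, let $\Gamma[L,I]=([\Gamma_sL_s,\Gamma_s])_s$. Moving $\theta$ in this direction leaves the closed loop under $L$ unchanged. The next lemma is the MJLS form of a computation in [8].

**Lemma 1.** *The set $\Theta$ is open, and $P^\vartheta,L^\vartheta$ are smooth on it. The derivative of $\vartheta\mapsto L^\vartheta$ at $\theta$ in the direction $\Gamma[L,I]$ is*

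$$(\mathcal L_\theta\Gamma)_s=(R_s+B_s^\top\bar P_sB_s)^{-1}\Gamma_s^\top\bar P_sF_s.\tag{4}$$

*If $A_s\neq0$, then $F_s\ne0$.*

Appendix I contains the proof.

## III. The Learning Problem

### A. Probability spaces

As in [1], the noise and the randomization of the policy are defined on $(\Omega_1,\mu_1)$, the mode sequence is defined on $(\Omega_2,\mu_2)$, and $\mu=\mu_1\otimes\mu_2$. We discard mode sequences that use a transition of probability zero. The corresponding expectations are $\mathbb E_1,\mathbb E_2,\mathbb E$, and

$$\|Y\|_q=(\mathbb E_2|Y|^q)^{1/q},\qquad\|Y\|=\|Y\|_2.$$

These norms are functions of $\omega_1\in\Omega_1$.

The phrase "for large $k$" means that, for $\mu_1$-almost every $\omega_1$, the statement holds for all $k\ge k_0(\omega_1)$. The threshold $k_0$ never depends on $\omega_2$. The $o(\cdot)$ bounds in Appendices III and IV are likewise uniform in $\omega_2$.

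### B. Regret definition

The agent knows $H$ and the cost matrices, but not $\theta$. A policy chooses $u_t$ as a measurable function of $(x_{1:t},s_{1:t},u_{1:t-1})$ and of its own randomization, which is independent of the noise and the modes. Let $(x_t^*,u_t^*)$ be the trajectory of the optimal policy under the same noise and modes. The regret is

$$\mathcal R_T(\omega_1)=\mathbb E_2\sum_{t=1}^T\big[c(x_t,s_t,u_t)-c(x_t^*,s_t,u_t^*)\big].$$

For each $T$, the expectation is a finite sum over mode paths.

## IV. A Regret Decomposition for Arbitrary Policies

Let $\delta_t=x_t-x_t^*$ and $v_t=u_t+L_{s_t}x_t$. Define

$$\mathcal D_T=\sum_{t=1}^T\|v_t\|^2,\qquad\mathcal Q_T=\mathbb E_2\sum_{t=1}^Tc(\delta_t,s_t,u_t-u_t^*),\qquad\Psi_t=\mathbb E_2\big[x_t^{*\top}P_{s_t}\delta_t\big].$$

**Theorem 1.** *Under Assumption 1, every policy satisfies*

$$\mathcal R_T=(1+o(1))\,\mathcal Q_T-2\Psi_{T+1}+\mathcal O(1),\qquad\mu_1\text{-a.s.}\tag{5}$$

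*Moreover,*

$$c\,\mathcal D_T\le\mathcal Q_T\le C\,\mathcal D_T,\qquad|\Psi_{T+1}|\le C\|x^*_{T+1}\|\sqrt{\mathcal Q_T}.\tag{6}$$

Appendix II contains the proof. Related decompositions for linear policies are [5, Theorem 1] and [1, Theorem 2].

## V. A Supervised Certainty Equivalence Algorithm

### A. The probing signal

**Lemma 2.** *If $d\ge2$, there is a transition $(s^\circ,s^\circ_+)$ such that negating the corresponding entry of $H$ gives a matrix $\tilde H$ of spectral radius less than one.*

Appendix I contains the proof. The agent can find such a transition from $H$. Set $\varepsilon_1=1$ and

$$\varepsilon_{t+1}=\begin{cases}-\varepsilon_t&\text{if }(s_t,s_{t+1})=(s^\circ,s_+^\circ),\\ \varepsilon_t&\text{otherwise.}\end{cases}\tag{7}$$

The probing signal is $\xi_t=\varepsilon_t\nu_t$, where the $\nu_t$ are independent and uniform on $\{-1,1\}^m$. They are the only randomization of the algorithm.

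### B. Overview of the learning algorithm

Episode $k\ge0$ is $\mathcal T_k=\{N_k,\dots,2N_k-1\}$, where $N_k=2^k$. Its probing amplitude is $\sigma_k=N_k^{-1/4}$. At each time $t\in\mathcal T_k$, one model $\vartheta_t\in\Theta$ is *active*, and the input is

$$u_t=-L^{\vartheta_t}_{s_t}x_t+\sigma_k\xi_t.\tag{8}$$

The active model is *rejected* unless

$$\big|x_{t+1}-F^{\vartheta_t}_{s_t}x_t\big|\le\frac{|x_t|}{4\kappa(\vartheta_t)^2}+t.\tag{9}$$

Each episode tries the current estimate first. The fallback is a fixed list $\vartheta^{(1)},\vartheta^{(2)},\dots$ of all elements of $\Theta$ with rational entries.

```
Algorithm 1: Supervised certainty equivalence
Set j = 1 and θ̂_0 = 0.
for episode k = 0, 1, 2, ... do
    if θ̂_k ∈ Θ and κ(θ̂_k) ≤ k then activate θ̂_k
    else activate the listed model ϑ^(j)
    for t = N_k, ..., 2N_k − 1 do
        Apply the input (8) and observe x_{t+1}.
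        if (9) fails then
            if the active model came from the list then j ← j + 1
            Activate ϑ^(j).
    end
    Compute θ̂_{k+1} from (10).
end
```

### C. The system identification algorithm

The rejections cut episode $k$ into intervals on which the active model is constant. Let $\mathcal I$ be the first longest interval, and let $K$ be the gains used on it. As in [1], [2], we solve one least squares problem for each mode:

$$(\hat F_s,\hat B_s)\in\arg\min_{(F',B')}\sum_{t\in\mathcal I:\,s_t=s}|x_{t+1}-F'x_t-\sigma_kB'\xi_t|^2,\qquad\hat A_s=\hat F_s+\hat B_sK_s.\tag{10}$$

We take the minimizer of least Frobenius norm and set $\hat\theta_{k+1}=([\hat A_s,\hat B_s])_s$.

## VI. The Main Results

### A. Almost sure regret of the algorithm

Let $\mathcal B\subset\Theta$ be the small closed ball around $\theta$ fixed in Appendix I. It is used only in the analysis, and the optimal gains of all its elements stabilize the true system. Define

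$$G_k=\{\hat\theta_k\in\mathcal B\},\qquad\Delta_k=(L^{\hat\theta_k}-L)\mathbf 1_{G_k},\qquad\beta_k=\sum_{i\in\mathcal S}\big|\mathbb E_2[\Delta_k\mathbf 1\{s_{N_k}=i\}]\big|.$$

Thus $\Delta_k$ is the gain error, set to zero outside $G_k$, and $\beta_k$ measures its bias over the modes.

**Theorem 2.** *Let Assumption 1 hold and let $d\ge2$. Then $\hat\theta_k\to\theta$, $\mu$-a.s. There is $a>0$ such that, for large $k$,*

$$\mu_2(G_k^c)\le e^{-N_k^a},\qquad\|\Delta_k\|^2\le CN_k^{-1/2},\qquad\beta_k\le CY_{k-1}N_k^{-1/2}.$$

*Here $Y_{k-1}$ is a function of $(\nu_t,w_t)_{t<N_k}$ with $\mathbb E_1Y_{k-1}^2\le C$.*

Appendix III contains the proof. Our main result follows.

**Theorem 3.** *Let Assumption 1 hold and let $d\ge2$. There is a deterministic constant $C$ such that the regret of Algorithm 1 satisfies*

$$\limsup_{T\to\infty}\frac{|\mathcal R_T|}{\sqrt T}\le C,\qquad\mu_1\text{-a.s.}$$

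Appendix IV contains the proof. The role of (7) can be seen from the leading term of the error in $\hat B_s$, which is

$$\Gamma_{k,s}=\frac1{\rho_sN_k^{3/4}}\sum_{t\in\mathcal T_k}\varepsilon_t\mathbf 1\{s_t=s\}\,w_t\nu_t^\top.\tag{11}$$

For fixed $\omega_1$, the signs make the summands nearly orthogonal under $\mu_2$. The size of $\|\Gamma_k\|^2$ is therefore governed by $\sum|w_t|^2$, which obeys the strong law of large numbers. The signs also make the summands nearly centered. This cancels the first-order effect of a large disturbance on $\Psi_t$, and is the reason why two moments suffice.

**Remark 1.** Fix $\theta$ and the noise law. By Fubini's theorem, almost every fixed sequence $\{\nu_t\}$ gives a nonrandomized policy with the same guarantee.

### B. Optimality of the rate

**Theorem 4.** *Fix $n,m,d\ge1$, the matrix $H$ and the costs, and let the noise be $\mathcal N(0,\sigma_w^2I)$. For every policy and Lebesgue-almost every $\theta\in\Theta$,*

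$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\sqrt T}>0,\qquad\mu_1\text{-a.s.}$$

Appendix V contains the proof. The rate in Theorem 3 therefore cannot be improved, even relative to a subset of positive probability. An exceptional set of parameters is unavoidable, since a policy may guess $\theta$.

### C. The effect of the sign reversals

**Theorem 5.** *Let Assumption 1 hold, let $d\ge1$, and run Algorithm 1 with $\varepsilon_t\equiv1$. If $\mathbb E|w_1|^3<\infty$, then $\mathcal R_T=\mathcal O(\sqrt T\log\log T)$, $\mu_1$-a.s. If the noise is Gaussian and some $A_s\ne0$, then*

$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\sqrt T\log\log T}>0,\qquad\mu_1\text{-a.s.}$$

Appendix VI contains the proof. The two versions of the algorithm produce trajectories with the same law under $\mu$. The gain from (7) thus relies on the average over modes in the criterion of [1]. We do not claim the bound of Theorem 3 along a single switching sequence.

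## VII. Conclusion and Future Directions

For MJLS with at least two modes, the optimal almost sure order of the regret defined in [1] is $\sqrt T$. It is attained under stabilizability and finite noise variance alone.

The guarantee is asymptotic. The search through the fallback list does not affect the constant in Theorem 3, but its transient cost can be very large. We leave open an efficient fallback, the best constant, and the case of an unknown transition matrix.

## Appendix I. Auxiliary Results

*Proof of Lemma 1.* Use the second equation in (2) to eliminate $L_s=(R_s+B_s^\top\bar P_sB_s)^{-1}B_s^\top\bar P_sA_s$. That equation also says that the right side of the first equation is stationary in $L$. The derivative of this right side in $P$ is therefore $\Phi_F$, and $\mathrm{id}-\Phi_F$ is invertible by Proposition 1.

The implicit function theorem gives a smooth positive definite solution near $\theta$. Its closed loop is MSS by part 3 of Proposition 1. Hence nearby parameters lie in $\Theta$, and this solution is the one in Proposition 2.

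In the direction $\Gamma[L,I]$ we have $\dot F_s=-B_s\dot L_s$. Differentiating the first equation gives $\dot P=\Phi_F(\dot P)$, so $\dot P=0$. Differentiating the second gives $R_s\dot L_s=\Gamma_s^\top\bar P_sF_s-B_s^\top\bar P_sB_s\dot L_s$, which is (4). Finally, $F_s=0$ forces $L_s=0$ by (2), and then $A_s=0$. ∎

*Proof of Lemma 2.* We use Wielandt's argument for the equality case of the Perron–Frobenius theorem. Negate one positive entry of $H$, and suppose that $\tilde Hf=\zeta f$ with $f\ne0$ and $|\zeta|\ge1$. Then

$$|f_s|\le|\zeta f_s|\le\sum_{s_+}H_{ss_+}|f_{s_+}|.$$

Summing against $\rho$ shows that equality holds throughout. Hence $|f_s|$ is constant. Also, $\pm f_{s_+}=\zeta f_s$ on every possible transition, with the minus sign exactly on the negated one.

A closed walk of length $l$ that uses the negated transition $r$ times therefore has $\zeta^l=(-1)^r$. Aperiodicity gives $\zeta^2=1$, and a simple cycle through the transition gives $\zeta=-1$. So $r\equiv l\pmod 2$ for every closed walk.

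Since $d\ge2$ and the chain is irreducible and aperiodic, some mode has two outgoing transitions. A simple cycle through the first uses it once and does not use the second. If the lemma failed for both, the length of this cycle would be both odd and even. ∎

By (3) and Lemma 1, we can fix $\gamma\in(0,1)$ and a closed ball $\mathcal B\subset\Theta$ around $\theta$ such that, for all $\vartheta\in\mathcal B$, $s$ and $x$,

$$|(A_s-B_sL_s^\vartheta)x|_{\bar P_s}\le\gamma|x|_{P_s},\qquad|A_s-B_sL^\vartheta_s-F_s^\vartheta|\le\frac1{4\kappa(\vartheta)^2}.\tag{12}$$

**Lemma 3.** *Fix $\omega_1$ and $t_1$. Let $\vartheta\in\mathcal B$ and $y_{t_1}$ be functions of $s_{1:t_1}$, and let $f_t$ be a function of $s_{1:t}$. If $y_{t+1}=(A_{s_t}-B_{s_t}L^\vartheta_{s_t})y_t+f_t$ for $t\ge t_1$, then*

$$\|y_t\|\le C\gamma^{t-t_1}\|y_{t_1}\|+C\sum_{\tau=t_1}^{t-1}\gamma^{t-1-\tau}\|f_\tau\|,\qquad\sum_{t=t_1}^T\|y_t\|^2\le C\|y_{t_1}\|^2+C\sum_{t=t_1}^{T-1}\|f_t\|^2.$$

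*The same bounds hold conditionally on $s_{1:t_1}$.*

*Proof.* Since $y_{t+1}$ is a function of $s_{1:t}$, we have $\mathbb E_2|y_{t+1}|^2_{P_{s_{t+1}}}=\mathbb E_2|y_{t+1}|^2_{\bar P_{s_t}}$. By (12) and Minkowski's inequality, $a_t=\|\,|y_t|_{P_{s_t}}\|$ satisfies $a_{t+1}\le\gamma a_t+C\|f_t\|$. Iterating gives the first bound, and Young's convolution inequality gives the second. The conditional proof is identical. ∎

## Appendix II. Proof of Theorem 1

We omit the subscript $s_t$. We have $\delta_1=0$, $u_t-u_t^*=v_t-L\delta_t$ and

$$\delta_{t+1}=F\delta_t+Bv_t=A\delta_t+B(u_t-u_t^*).$$

Since the costs are positive definite, $\mathcal D_T\le C\mathcal Q_T$ and $\sum_{t\le T}\|\delta_{t+1}\|^2\le C\mathcal Q_T$. Lemma 3 gives $\mathcal Q_T\le C\mathcal D_T$. Together with the Cauchy–Schwarz inequality, these bounds prove (6).

Expanding the cost and using (2),

$$\begin{aligned}&c(x_t,s_t,u_t)-c(x_t^*,s_t,u_t^*)-c(\delta_t,s_t,u_t-u_t^*)\\&\qquad=2x_t^{*\top}(Q+L^\top RL)\delta_t-2x_t^{*\top}L^\top Rv_t\\&\qquad=2x_t^{*\top}P\delta_t-2(x_{t+1}^*-w_t)^\top\bar P\delta_{t+1}.\end{aligned}$$

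For fixed $\omega_1$, both $x^*_{t+1}$ and $\delta_{t+1}$ are functions of $s_{1:t}$. Taking $\mathbb E_2$ and summing therefore gives

$$\mathcal R_T=\mathcal Q_T-2\Psi_{T+1}+2\sum_{t=1}^Tw_t^\top g_t,\qquad g_t=\mathbb E_2[\bar P_{s_t}\delta_{t+1}].$$

The vector $g_t$ depends only on $w_{1:t-1}$ and the randomization. Let $b_t=1+\sum_{\tau\le t}|g_\tau|^2$, so that $b_T\le1+C\mathcal Q_T$. Since $\sum_t|g_t|^2/b_t^2\le1$, the martingale $\sum_tw_t^\top g_t/b_t$ converges almost surely. Summation by parts then gives $\sum_{t\le T}w_t^\top g_t=o(b_T)+\mathcal O(1)$, as in [15, Lemma 2]. This proves (5). ∎

## Appendix III. Proof of Theorem 2

Write $N=N_k$, $\ell=N^{1/10}$ and $M_k=\max_{t\in\mathcal T_k}|w_t|$. Parts A–D hold for all $d\ge1$. They use only that $\varepsilon_t$ is a $\pm1$-valued function of $s_{1:t}$.

### A. Bounds on the noise and the state

For the given $k$, let $w_t'=w_t\mathbf 1\{|w_t|\le\ell\}-\mathbb E[w_t\mathbf 1\{|w_t|\le\ell\}]$. Its covariance $\Sigma_k$ tends to $\sigma_w^2I$.

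**Lemma 4.** *Almost surely, $M_k^2=o(N)$ and $\sum_{t<2N}|w_t-w_t'|^2=o(N)$. For large $k$,*

$$\sum_{t<2N}|w_t|^2\le CN,\qquad|w_t|\le k(1+|t-N|)\quad\text{for all }t.$$

*Proof.* The strong law for $|w_t|^2$ gives the first and third claims. For the second, note that

$$|w_t-w_t'|^2\le2|w_t|^2\mathbf 1\{|w_t|>\ell\}+o(1).$$

Apply the strong law with $\ell$ replaced by a fixed level, and let that level tend to infinity. By Chebyshev's inequality, the last claim fails with probability at most $C/k^2$. The Borel–Cantelli lemma completes the proof. ∎

**Lemma 5.** *For almost every $\omega_1$ there is $J=J(\omega_1)<\infty$ such that $j\le J$ at all times, for every $\omega_2$. Moreover, for large $k$:*

1. *On $G_k$, the estimate $\hat\theta_k$ is activated and is not rejected in $\mathcal T_k$.*
2. *With $q=2+k^{-2}$, we have $\max_{t<2N}(\|x_t\|_q+\|x_t^*\|_q)\le e^{k^2}$.*

*Proof.* Choose $t_0(\omega_1)$ such that $|w_t|+\sqrt m|B|\le t$ for $t\ge t_0$. By (12), no model in $\mathcal B$ is rejected at a time $t\ge t_0$. Since $\kappa$ is bounded on $\mathcal B$, part 1 follows. Choose $J\ge t_0$ with $\vartheta^{(J)}\in\mathcal B$. This entry of the list cannot be used before time $J$, so it is never rejected.

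For large $k$, every model active before time $2N$ has $\kappa\le k$. Call a step $t<2N-1$ *regular* if (9) holds and $t+1$ does not start an episode. Let $\iota_t$ count the other steps before $t$. Then $\iota_t\le2k+J$. Put

$$V_t=|x_t|_{P^{\vartheta_t}_{s_t}}\ge|x_t|,\qquad\bar V_{t+1}=|x_{t+1}|_{\bar P^{\vartheta_{t+1}}_{s_t}}.$$

At a regular step, (3) and (9) give, with $\kappa=\kappa(\vartheta_t)$,

$$\bar V_{t+1}\le\Big(1-\frac1{2\kappa}\Big)V_t+\sqrt\kappa\Big(\frac{V_t}{4\kappa^2}+t\Big)\le\Big(1-\frac1{4k}\Big)V_t+kt.\tag{13}$$

At any step, since $\sup_t|w_t|/t<\infty$, we have for large $k$

$$\bar V_{t+1}\le\sqrt k\big[(|A|+k|B|)V_t+\sqrt m|B|+|w_t|\big]\le\tfrac12k^2(V_t+t).$$

So every step satisfies

$$k^{-2\iota_{t+1}}\bar V_{t+1}\le\Big(1-\frac1{4k}\Big)k^{-2\iota_t}V_t+kt.$$

For fixed $\omega_1$, the quantities $x_{t+1}$, $\vartheta_{t+1}$ and $\iota_{t+1}$ are functions of $s_{1:t}$. Let $h_0$ be the smallest positive entry of $H$. Then $\mathbb E_2[V_{t+1}^2\mid s_{1:t}]=\bar V_{t+1}^2$ and $V_{t+1}^2\le\bar V_{t+1}^2/h_0$. Consequently,

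$$\mathbb E_2[V_{t+1}^q\mid s_{1:t}]\le h_0^{-(q-2)/2}\bar V_{t+1}^q.$$

Thus $a_t=\|k^{-2\iota_t}V_t\|_q$ satisfies, for large $k$,

$$a_{t+1}\le h_0^{-1/k^2}\Big[\Big(1-\frac1{4k}\Big)a_t+kt\Big]\le\Big(1-\frac1{8k}\Big)a_t+4kN.$$

It follows that

$$\|x_t\|_q\le k^{4k+2J}(\sqrt k|x_1|+32k^2N)=e^{\mathcal O(k\log k)}.$$

For $x_t^*$, use the model $\theta$ at all times. Since $\sqrt{\kappa(\theta)}|w_t|\le kt$ for large $k$, the final bound in (13) holds at every step, and the same argument applies. ∎

Call a sequence of events $\mathcal E_k$ *negligible* if, for some $a>0$, we have $\mu_2(\mathcal E_k)\le e^{-N^a}$ for large $k$. Finite unions and index shifts preserve this property. Since $1-2/q=1/(2k^2+1)$, Hölder's inequality and Lemma 5 give, for large $k$,

$$\max_{t<2N}\mathbb E_2\big[(1+|x_t|^2+|x_t^*|^2)\mathbf 1_{\mathcal E_k}\big]\le N^{-10}.\tag{14}$$

### B. Concentration

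Consider an interval $\mathcal I\subset\mathcal T_k$ and a mode $s$. Let $r$ be the number of $t\in\mathcal I$ with $s_t=s$. For these times, stack the vectors $x_t,\xi_t,w_t,w_t',w_{t-1},w'_{t-1}$ as the rows of $X,\Xi,W,W',W_-,W_-'$, respectively. Put $X_-=X-W_-$ and

$$\langle Y,Z\rangle=|(I+Y^\top Y)^{-1/2}Y^\top Z|.$$

We use the following case of [16, Theorem 1]. Suppose that the rows of $Y$ are predictable and that the entries of a column $z$ are martingale differences bounded by $b$. Then, with probability at least $1-e^{-\ell}$,

$$\langle Y,z\rangle^2\le b^2\big(2\ell+\log\det(I+Y^\top Y)\big).\tag{15}$$

**Lemma 6.** *There is a negligible sequence $\mathcal E_k$ such that, for large $k$, the following bounds hold outside $\mathcal E_k$ for all $\mathcal I$ and $s$:*

$$\big|r-\rho_s|\mathcal I|\big|+|\Xi^\top\Xi-rI|+|\Xi^\top W|\le C\ell\sqrt N,\qquad|W_-'^\top W_-'-r\Sigma_k|\le\ell^3\sqrt N,\tag{16}$$

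$$\langle X,\Xi\rangle\le\ell,\qquad\langle X,W'\rangle\le\ell^2,\qquad\langle X_-,W_-'\rangle\le\ell^2.\tag{17}$$

*Proof.* The Poisson equation for the chain expresses $r-\rho_s|\mathcal I|$ as a martingale with bounded increments plus a bounded term. Azuma's inequality bounds it by $\ell\sqrt N$, except with probability $Ce^{-c\ell^2}$.

Now condition on $\omega_2$. The $\xi_t$ are then independent, uniform on $\{-1,1\}^m$, and independent of the noise. Apply Hoeffding's inequality entrywise, conditioning also on the noise for $\Xi^\top W$. Except with probability $Ce^{-c\ell^2}$, we obtain the last bound in (16) and

$$|\Xi^\top\Xi-rI|\le\ell\sqrt N,\qquad|\Xi^\top W|^2\le\ell^2\sum_{t\in\mathcal T_k}|w_t|^2.$$

With Lemma 4, these bounds give (16).

Still conditioning on $\omega_2$, reveal $\nu_1,w_1,\nu_2,w_2,\dots$ in this order. Then $x_t$ is known before $\xi_t$ and $w_t$, and $x_t-w_{t-1}$ is known before $w_{t-1}$. So (15) applies column by column to the three pairs in (17), with $b=1$, $2\ell$ and $2\ell$.

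There are at most $dN^2$ pairs $(\mathcal I,s)$. The $\mu$-probability that any of these applications of the concentration inequalities fails is therefore eventually at most $e^{-\ell/2}$. By Markov's inequality and the Borel–Cantelli lemma, its $\mu_2$-probability is at most $e^{-\ell/4}$ for large $k$.

Finally, the events $\{\max_{t<2N}|x_t|>e^\ell\}$ are negligible by Lemma 5. Outside them, the log-determinants in (15) are at most $C\ell$. This gives (17). ∎

From now on, $\mathcal E_k$ denotes the events of Lemma 6.

### C. Consistency

Work outside $\mathcal E_k$, with $k$ large. By Lemma 5, the interval used in (10) has length at least $\alpha N$, where $\alpha=1/(J+1)$. On $G_k$ we may take $\alpha=1$.

For a unit vector $b$, let $y=X_-b$ and $z=W_-'b$. By (17), $|y^\top z|\le\ell^2(1+|y|)$. Hence

$$|y+z|^2\ge|z|^2-\ell^4-2\ell^2.$$

Also $|Xb|\ge|y+z|-o(\sqrt N)$ by Lemma 4. Together with (16), this yields

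$$X^\top X\succeq c\alpha NI,\qquad\Xi^\top\Xi\succeq c\alpha NI.\tag{18}$$

Let $S=(X^\top X)^{1/2}$. Since $I+S^2\preceq2S^2$, (17) gives

$$|S^{-1}X^\top\Xi|\le2\ell,\qquad|S^{-1}X^\top W|\le2\ell^2+|W-W'|=o(\sqrt N).$$

Put $U_F=(\hat F_s-A_s+B_sK_s)^\top$ and $U_B=\sigma_k(\hat B_s-B_s)^\top$. The normal equations of (10) are

$$SU_F=S^{-1}X^\top W-S^{-1}X^\top\Xi\,U_B,\qquad\Xi^\top\Xi\,U_B=\Xi^\top W-(S^{-1}X^\top\Xi)^\top SU_F.\tag{19}$$

Substituting the first into the second gives $c\alpha N|U_B|\le C\ell\sqrt N+4\ell^2|U_B|$. Therefore

$$|U_B|\le\frac{C\ell}{\alpha\sqrt N},\qquad|U_F|=o(1).\tag{20}$$

We have $\hat A_s-A_s=U_F^\top+(\hat B_s-B_s)K_s$, $|K|\le k$ and $k\ell N^{-1/4}\to0$. Hence $|\hat\theta_{k+1}-\theta|=o(1)$ uniformly outside $\mathcal E_k$.

In particular, $G_{k+1}^c\subset\mathcal E_k$ for large $k$, so the sequence $G_k^c$ is negligible. The Borel–Cantelli lemma under $\mu_2$ gives strong consistency.

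### D. A first-order expansion

We first bound the state at the start of an episode. Apply Lemma 3 to $\mathbf 1_{G_{k-1}}x_t$ from time $N/2$. Lemmas 4 and 5 give

$$\|\mathbf 1_{G_{k-1}}x_N\|\le C\gamma^{N/2}e^{k^2}+C\sum_{\tau<N}\gamma^{N-1-\tau}(1+|w_\tau|)\le Ck.$$

Use (14) on $G_{k-1}^c$, and apply Lemma 3 to $x_t^*$ from time 1. For large $k$, we obtain

$$\|x_N\|+\|x_N^*\|\le Ck.\tag{21}$$

Let $\chi_t$ be the indicator that $G_k$ holds and $\hat\theta_k$ is active at all times $N,\dots,t$. Define

$$Z_k=1+\frac1{\sqrt N}\sum_s\Big|\sum_{t\in\mathcal T_k}\chi_t\mathbf 1\{s_t=s\}x_tw_t^\top\Big|_F,\qquad Y_k=\|Z_k\|\,\mathbf 1\{\|x_N\|^2\le N\}.$$

Then $Y_k$ is a function of $(\nu_t,w_t)_{t<2N}$. When $\chi_t=1$, the state agrees with the trajectory that keeps the gains $L+\Delta_k$ from time $N$ on. Lemma 3 therefore gives, for every $k$ and $\omega_1$,

$$\sum_{t\in\mathcal T_k}\|\chi_tx_t\|^2\le C\|x_N\|^2+C\sum_{t\in\mathcal T_k}(1+|w_t|^2).$$

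For fixed $\omega_2$, both $\chi_tx_t$ and $\|x_N\|$ are known before $w_t$. By orthogonality of martingale increments,

$$\mathbb E_1Y_k^2\le C+\frac CN\,\mathbb E_1\Big[\mathbf 1\{\|x_N\|^2\le N\}\sum_{t\in\mathcal T_k}\|\chi_tx_t\|^2\Big]\le C.$$

By (21) and the Borel–Cantelli lemma, for large $k$,

$$1\le\|Z_k\|=Y_k\le k.\tag{22}$$

On $G_k\setminus\mathcal E_k$ we have $\mathcal I=\mathcal T_k$, $K=L+\Delta_k$ and $|X^\top W|\le\sqrt NZ_k$. Equations (16) and (18)–(20), with $\alpha=1$, give in turn

$$|SU_F|\le CZ_k,\qquad|U_F|\le CZ_kN^{-1/2},\qquad|\rho_sNU_B-\Xi^\top W|\le C\ell^2Z_k.$$

Recall (11), and note that $\ell^2N^{-3/4}\le N^{-1/2}$ and $|\Delta_k|\le C$. It follows that

$$\big|\hat\theta_{k+1}-\theta-\Gamma_k[L,I]\big|\le C\big(|\Gamma_k||\Delta_k|+Z_kN^{-1/2}\big).$$

In particular, $|\hat\theta_{k+1}-\theta|\le C(|\Gamma_k|+Z_kN^{-1/2})$. Since $\hat\theta_{k+1}$ lies in the bounded set $\mathcal B$, we also have

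$$|\hat\theta_{k+1}-\theta|^2\le C\big(|\Gamma_k|^2+Z_kN^{-1/2}\big).$$

We now expand $L^\vartheta$ around $\theta$ on $\mathcal B$, using Lemma 1. On the negligible event $G_k^c\cup\mathcal E_k$, we use instead $|\Delta_{k+1}|\le C$ and $|\Gamma_k|\le CN^{1/4}$. For large $k$, this gives

$$\|\Delta_{k+1}\|\le C\big(\|\Gamma_k\|+Y_kN^{-1/2}\big),\tag{23}$$

$$\mathbb E_2|\Delta_{k+1}-\mathcal L_\theta\Gamma_k|\le C\big(\|\Gamma_k\|^2+\|\Delta_k\|^2+Y_kN^{-1/2}\big).\tag{24}$$

### E. Averaging over the modes

By (7), for $\tau\le t$,

$$\mathbb E_2[\varepsilon_t\mathbf 1\{s_t=s\}\mid s_{1:\tau}]=\varepsilon_\tau(\tilde H^{t-\tau})_{s_\tau s}.$$

By Lemma 2, this is at most $C\lambda^{t-\tau}$ in absolute value, for some $\lambda\in(0,1)$. Expanding the square in (11) and using Lemma 4,

$$\|\Gamma_k\|^2\le CN^{-3/2}\sum_{t,\tau\in\mathcal T_k}\lambda^{|t-\tau|}|w_t||w_\tau|\le CN^{-1/2}.$$

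With (22) and (23), this proves the bound on $\|\Delta_k\|^2$.

By the Markov property, for $t\in\mathcal T_k$,

$$\big|\mathbb E_2[\varepsilon_t\mathbf 1\{s_t=s,\,s_{2N}=i\}]\big|=\big|(\tilde H^{t-1})_{s_1s}\big|\,(H^{2N-t})_{si}\le C\lambda^t.$$

Hence $|\mathbb E_2[\Gamma_k\mathbf 1\{s_{2N}=i\}]|\le C\lambda^N$ for large $k$. Since $\mathcal L_\theta$ is linear, (24) gives $\beta_{k+1}\le CY_kN^{-1/2}$. ∎

## Appendix IV. Proof of Theorem 3

The next lemma uses only Parts A–D of Appendix III, so it also holds when $\varepsilon_t\equiv1$.

**Lemma 7.** *For large $k$,*

$$\sum_{t\in\mathcal T_k}\|v_t\|^2\le C\sqrt N+CN\|\Delta_k\|^2,\tag{25}$$

$$\max_{t\in\mathcal T_k}|\Psi_t|\le CM_k^2\big(\beta_k+\|\Delta_k\|^2\big)+o(\sqrt N).\tag{26}$$

*Proof.* Since $|v_t|\le Ck(1+|x_t|)$, (14) shows that $G_k^c$ contributes $o(1)$ to both left sides.

Write $\Delta=\Delta_k$. On $G_k$ we have $v_t=-\Delta_{s_t}x_t+\sigma_k\xi_t$. Apply Lemma 3 to the process $|\Delta|x_t$ from time $N$. By (21) and Lemma 4,

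$$\sum_{t\in\mathcal T_k}\|\,|\Delta|x_t\|^2\le Ck^2+CN\|\Delta\|^2.$$

Since $N\sigma_k^2=\sqrt N$, this proves (25).

For (26), Lemma 3 and (21) give

$$\|x_t^*\|+\|\mathbf 1_{G_k}x_t\|\le C\Big(k+\max_{N\le\tau\le t}|w_\tau|\Big),\qquad t\in\mathcal T_k.\tag{27}$$

If $t\le N+k^2$, the right side is at most $Ck^3$ by Lemma 4. Then $|\Psi_t|\le Ck^6=o(\sqrt N)$.

To treat later times, define $y_N=p_N=0$ and

$$y_{t+1}=F_{s_t}y_t+w_t,\qquad p_{t+1}=F_{s_t}p_t-B_{s_t}\Delta_{s_t}y_t.$$

On $G_k$, the remainder $z_t=\delta_t-p_t$ satisfies

$$z_{t+1}=(F_{s_t}-B_{s_t}\Delta_{s_t})z_t-B_{s_t}\Delta_{s_t}(p_t+x_t^*-y_t)+\sigma_kB_{s_t}\xi_t.$$

Let $\|\cdot\|'$ be the $L^2(\mu_2)$ norm conditional on $s_{1:N}$, and let $b=|x_N|+|x_N^*|$. On $G_k$, Lemma 3 gives successively

$$\|y_t\|'\le CM_k,\qquad\|p_t\|'\le C|\Delta|M_k,\qquad\|x_t^*-y_t\|'\le C\gamma^{t-N}b,$$

$$\|z_t\|'\le C\big(|\Delta|^2M_k+1+N\gamma^{t-N}b\big).$$

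Now let $t>N+k^2$, so that $\gamma^{t-N}\le N^{-3}$ for large $k$. Split

$$x_t^{*\top}P_{s_t}\delta_t=y_t^\top P_{s_t}p_t+y_t^\top P_{s_t}z_t+(x_t^*-y_t)^\top P_{s_t}\delta_t,$$

and integrate over $G_k$. By (21) and (27), the third term contributes $o(1)$. The second contributes at most $CM_k^2\|\Delta\|^2+CM_k$ in absolute value, and $M_k=o(\sqrt N)$.

By the Markov property, the conditional mean of the first term is $\Lambda_{t,s_N}(\Delta)$. Here each $\Lambda_{t,i}$ is a linear functional that does not depend on $\omega_2$ and has norm at most $CM_k^2$. Since $\Delta=0$ outside $G_k$, the first term contributes

$$\sum_i\Lambda_{t,i}\big(\mathbb E_2[\Delta\mathbf 1\{s_N=i\}]\big).$$

Its absolute value is at most $CM_k^2\beta_k$. ∎

By Theorem 2 and (25), episode $k$ adds at most $C\sqrt{N_k}$ to $\mathcal D_T$ for large $k$. The earlier episodes add a finite amount. Summing the geometric series gives

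$$\limsup_{T\to\infty}\mathcal D_T/\sqrt T\le C.$$

It remains to bound $\Psi_t$. The variables $Y_{k-1}$ and $M_k$ are independent, so

$$\sum_{k\ge1}\frac{\mathbb E_1\big[Y_{k-1}^2M_k^4\mathbf 1\{M_k^2\le N_k\}\big]}{N_k^2}\le C\sum_{k\ge1}\frac{\mathbb E\big[|w_1|^4\mathbf 1\{|w_1|^2\le2^k\}\big]}{2^k}\le2C\,\mathbb E|w_1|^2<\infty.$$

Since $M_k^2=o(N_k)$, it follows that $M_k^2Y_{k-1}=o(N_k)$ almost surely. Theorem 2 and (26) now give $\Psi_t=o(\sqrt t)$. Theorem 1 completes the proof. ∎

## Appendix V. Proof of Theorem 4

The perturbation direction comes from [8]. Integrating over the parameter follows Le Cam's argument that superefficiency is confined to a null set.

Let $\varphi(\theta)$ be the $\mu_1$-probability that $\limsup_T\mathcal R_T/\sqrt T\le0$ when the true parameter is $\theta$. It is measurable, because $\mathcal R_T$ is jointly measurable in $(\theta,\omega_1)$. We show that $\varphi=0$ almost everywhere.

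Let $\mathbb P_\theta$ be the law of the trajectory. For $\eta>0$, define

$$D_t(\theta)=\sum_{\tau\le t}|u_\tau+L^\theta_{s_\tau}x_\tau|^2,\qquad E_T(\theta)=\{D_T(\theta)\le\eta\sqrt T\},\qquad\varphi_T(\theta)=\mathbb P_\theta(E_T(\theta)).$$

*Step 1: small regret forces small deviations.* For Gaussian noise, $|w_t|^2=\mathcal O(\log t)$ almost surely. So $\|x_{T+1}^*\|^2=\mathcal O(\log T)$ by Lemma 3. Theorem 1 then gives $\mathcal R_T\ge c\mathcal D_T-\mathcal O(\log T)$.

On the event defining $\varphi(\theta)$, we thus have $\mathbb E_2D_T(\theta)=\mathcal D_T=o(\sqrt T)$. By Markov's inequality and Fatou's lemma,

$$\liminf_{T\to\infty}\varphi_T(\theta)\ge\varphi(\theta).\tag{28}$$

*Step 2: alternative parameters.* Take a point of $\Theta$ with $A_1\ne0$. By Lemma 1, there are a tuple $\Gamma$ and a closed ball $\mathcal U\subset\Theta$ around this point such that $|\mathcal L_\theta\Gamma|\ge c$ on $\mathcal U$.

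Fix an integer $r$, and let $h=T^{-1/4}$. For $\theta\in\mathcal U$ and $j=1,\dots,r$, define $\theta_j$ near $\theta$ by

$$\theta_j+jh\,\Gamma[L^{\theta_j},I]=\theta.$$

By the implicit function theorem, the maps $\theta\mapsto\theta_j$ are well defined for large $T$. They are injective and tend to the identity in $C^1(\mathcal U)$. Moreover, $L^{\theta_j}=L^\theta-jh\mathcal L_\theta\Gamma+\mathcal O(h^2)$. Thus $|L^{\theta_i}-L^{\theta_j}|\ge ch$ for $i\ne j$ and large $T$.

*Step 3: the events $E_T(\theta_j)$ are nearly disjoint.* For $i\ne j$, there are a mode $s$ and a unit vector $b$ such that $|(L_s^{\theta_i}-L_s^{\theta_j})x|\ge ch|b^\top x|$ for all $x$. On $E_T(\theta_i)\cap E_T(\theta_j)$, this implies

$$\sum_{t\le T}\mathbf 1\{s_t=s\}(b^\top x_t)^2\le C\eta T.$$

Given the modes, the randomization and $w_{1:t-2}$, the variable $b^\top x_t$ is Gaussian with variance $\sigma_w^2$ for $t\ge2$. Its absolute value exceeds $\sigma_w/2$ with conditional probability at least $1/2$. By Azuma's inequality and the ergodic theorem, the displayed sum is at least $\rho_s\sigma_w^2T/16$ with probability tending to one, uniformly in $\theta$ and $b$. For all sufficiently small $\eta$, we therefore have, uniformly on $\mathcal U$,

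$$\sum_{j=1}^r\mathbb P_\theta(E_T(\theta_j))\le1+o(1).\tag{29}$$

*Step 4: change of measure.* Let $\tau$ be the first $t$ with $D_t(\theta_j)>\eta\sqrt T$. Stop the trajectory just after $u_{\tau\wedge T}$ is chosen. The stopped trajectory determines $E_T(\theta_j)$.

The conditional means of $x_{t+1}$ under $\theta$ and $\theta_j$ differ by $jh\,\Gamma_{s_t}(u_t+L^{\theta_j}_{s_t}x_t)$. Only transitions with $t<\tau\wedge T$ are observed. By the chain rule, the Kullback–Leibler divergence between the stopped laws is at most

$$\frac{j^2h^2|\Gamma|^2\eta\sqrt T}{2\sigma_w^2}\le Cj^2\eta.$$

Pinsker's inequality and (29) yield

$$\sum_{j=1}^r\varphi_T(\theta_j)\le1+Cr^2\sqrt\eta+o(1).$$

*Step 5: integration.* We have $0\le\varphi_T\le1$, and $\theta\mapsto\theta_j$ tends to the identity in $C^1(\mathcal U)$. A change of variables gives

$$\int_{\mathcal U}\varphi_T(\theta_j)\,d\theta=\int_{\mathcal U}\varphi_T(\theta)\,d\theta+o(1).$$

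By (28) and Fatou's lemma,

$$r\int_{\mathcal U}\varphi(\theta)\,d\theta\le(1+Cr^2\sqrt\eta)\operatorname{vol}(\mathcal U).$$

Let $\eta\to0$ and then $r\to\infty$. This shows that $\varphi=0$ almost everywhere on $\mathcal U$. Countably many such balls cover $\Theta\cap\{A_1\ne0\}$, whose complement in $\Theta$ is a null set. ∎

## Appendix VI. Proof of Theorem 5

Parts A–D of Appendix III and Lemma 7 remain valid with $\varepsilon_t\equiv1$.

*Upper bound.* Given the noise and the modes, each entry of $N^{3/4}\Gamma_k$ is a Rademacher sum, and hence sub-Gaussian. With $b_k=1+\sum_{t\in\mathcal T_k}|w_t|^2$, it follows that

$$\mathbb E\exp\big(cN^{3/2}|\Gamma_k|^2/b_k\big)\le C.$$

By Jensen's inequality, the same bound holds with $\|\Gamma_k\|^2$ in place of $|\Gamma_k|^2$. Markov's inequality, the Borel–Cantelli lemma and (23) then give, for large $k$,

$$\|\Gamma_k\|^2+\|\Delta_k\|^2\le CN^{-1/2}\log k.\tag{30}$$

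By (25), $\mathcal D_T=\mathcal O(\sqrt T\log\log T)$. A finite third moment gives $M_k^2=o(N^{2/3})$. Since $\beta_k\le\|\Delta_k\|$, (26) gives $\Psi_t=o(\sqrt t)$. Theorem 1 proves the upper bound.

*Lower bound.* Let $A_s\ne0$. By Lemma 1, there is a vector $b$ with $g=\bar P_sF_sb\ne0$. Since $\mu_2(s_t=s)\to\rho_s$ geometrically,

$$\mathbb E_2\Gamma_{k,s}=N^{-3/4}\sum_{t\in\mathcal T_k}w_t\nu_t^\top+o(N^{-1/2}).$$

By (4), (22), (24) and (30), the first coordinate of $(R_s+B_s^\top\bar P_sB_s)\,\mathbb E_2[\Delta_{k+1,s}]\,b$ equals $N^{-1/4}\zeta_k+\mathcal O(kN^{-1/2})$, where

$$\zeta_k=N^{-1/2}\sum_{t\in\mathcal T_k}\nu_t(1)\,g^\top w_t$$

and $\nu_t(1)$ is the first coordinate of $\nu_t$. The $\zeta_k$ are i.i.d. $\mathcal N(0,\sigma_w^2|g|^2)$, so almost surely $\zeta_k^2\ge c\log k$ infinitely often. Hence $\|\Delta_k\|^2\ge cN^{-1/2}\log k$ infinitely often.

On $G_k\setminus\mathcal E_k$, (18) gives

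$$\sum_{t\in\mathcal T_k}|v_t|^2\ge cN|\Delta_k|^2-C\sqrt N.$$

The complement of this event is negligible and $\Delta_k$ is bounded. Therefore $\mathcal D_{2N_k}\ge c\sqrt{N_k}\log k$ infinitely often. Since $\Psi_t=o(\sqrt t)$, Theorem 1 completes the proof. ∎
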